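# On the efficiency bounds for covariate-adjusted response-adaptive randomization with guaranteed ethical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adjusted response-adaptive randomization (CARA) can be used to estimate a treatment effect precisely while keeping the mean adverse response in each stratum below a cap. Xin and Ma (2024) showed that the constrained efficiency bound of Armstrong (2022) is achievable when the cap only has to hold in the limit. We ask what efficiency is possible when the cap must be *guaranteed*: it must hold at the actual sample size $n$, with probability at least $1-\delta$, under every distribution in the model. We answer this question for finitely many strata, nondegenerate responses in $[0,1]$, and a control arm known to meet the cap with a margin, as $\delta\to0$ with $n^{-1}\log(1/\delta)\to r<\infty$. The cap may apply to the running average over patients or to each patient's randomization. We derive the exact efficiency bound in both cases, by a one-dimensional maximization in the first and a differential equation in the second. In each case we give a stratified design that has the guarantee at every sample size and under which the stratified difference-in-means estimator attains the bound. Both bounds equal Armstrong's at $r=0$. If some cap is active, both are strictly larger for $r>0$, and as $r\to0$, protecting each patient costs asymptotically twice as much as protecting the average.

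## 1. Introduction

A clinical trial must produce a precise comparison of treatments without exposing its participants to unacceptable risk. The risk of a new treatment is unknown when the trial starts, and it may differ between groups of patients. Any limit on that risk therefore has to be enforced with the data that the trial itself is collecting.

Response-adaptive randomization usually handles this by optimization. One derives a target allocation that balances precision against adverse outcomes (Rosenberger et al., 2001), and tracks an estimate of it with a procedure such as the doubly-adaptive biased coin design (DBCD; Hu and Zhang, 2004). CARA lets the target depend on covariates (Zhang et al., 2007). Armstrong (2022) proved that the variance bound of Hahn (1998), minimized over allocations that satisfy given linear constraints, applies to all designs that satisfy those constraints up to $o_P(1)$. Li and Simchi-Levi (2026) gave a related bound in terms of the average propensity of a design. Xin and Ma (2024) took the constraints to be caps on the mean response in each stratum. They proved that the stratified DBCD with the stratified difference-in-means estimator attains Armstrong's bound.

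When a cap is active, however, the optimal allocation lies exactly on it. The allocation proportion of a DBCD is asymptotically normal around its target, so it exceeds the cap in about half of all trials. Constraints that hold with high probability have instead been studied in online learning. Wu et al. (2016) constrain the cumulative mean outcome, and Amani et al. (2019) and Pacchiano et al. (2021) constrain each round. Wan et al. (2022) and Mukherjee et al. (2024) study safe data collection for policy evaluation. To our knowledge, the sequential results in this literature determine rates, up to constants or logarithms, and do not give an efficiency bound. An exact answer is known for a single decision based on an i.i.d. sample: Van Parys et al. (2021) showed that guarding against a Kullback–Leibler ball is optimal when the failure probability must be exponentially small. A trial differs because the data that show an exposure to be safe can only be obtained through earlier exposure.

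In this paper, we determine the efficiency bound when the caps of Xin and Ma (2024) must be guaranteed with probability $1-\delta$, and we show that it is achievable. We assume finitely many strata, bounded nondegenerate responses, and a control known to meet the cap with a margin. We let $\delta\to0$ with $n^{-1}\log(1/\delta)\to r$. There are three main findings.

First, if $r=0$, Armstrong's bound can be attained together with a finite-sample guarantee. If some cap is active, this is impossible for every $r>0$. Second, a cap on the running average and a cap on each patient's risk have the same bound at $r=0$ but different bounds in general. With an active cap, the ratio of their efficiency losses tends to two as $r\to0$. Third, the bounds cannot in general be found by making the final allocation robust to a Kullback–Leibler ball. An allocation may be provably safe once it is reached, and yet no guaranteed design can reach it.

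Section 2 gives the framework and defines the optimal allocations. Section 3 presents the efficiency bounds and compares them with Armstrong's. Section 4 constructs designs that attain them. Section 5 evaluates the bounds in an example, and Section 6 concludes. The Appendix contains the remaining proofs and the auxiliary lemmas.

## 2. Framework

### 2.1. Setup

Let $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be i.i.d., with $X_i$ in a finite set $\mathcal X$ and $Y_i(w)\in[0,1]$. Larger responses are worse, and $w=0$ is the control. Write $p(x)=P(X_i=x)$. Let $F_{x,w}$ be the law of $Y_i(w)$ given $X_i=x$, with mean $\mu(x,w)$ and variance $\sigma^2(x,w)$. Put $\tau(x)=\mu(x,1)-\mu(x,0)$. The estimand is $\tau=E\tau(X_i)$.

A *design* assigns $W_i=I\{V_i\le\pi_i\}$ and observes $Y_i=Y_i(W_i)$. The $V_i$ are independent uniform variables on $(0,1)$. The probability $\pi_i$ may be any function of all $n$ covariates, the earlier assignments and responses, and an exogenous random variable $U$. This covers the rules of Armstrong (2022), and in particular CARA. Let $n(x)$ be the size of stratum $x$, and $n(x,w)$ the number of its subjects in arm $w$.

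For each stratum we are given constants $0<b_x<c_x<1$. Here $c_x$ is the cap and $b_x$ is a known upper bound for the control mean. The model $\mathcal M$ consists of all laws with $p(x)>0$ and $\mu(x,0)\le b_x$ for every $x$. Nothing is assumed about the treatment arm.

A design has the *cumulative guarantee* at level $\delta$ if, under every $Q\in\mathcal M$, with probability at least $1-\delta$,

$$
\sum_{i\le k:\,X_i=x}\{\mu_Q(x,W_i)-c_x\}\le0\quad\text{for all }x\in\mathcal X\text{ and }k\le n. \tag{C}
$$

It has the *individual guarantee* at level $\delta$ if, under every $Q\in\mathcal M$, with probability at least $1-\delta$,

$$
\pi_i\,\mu_Q(X_i,1)+(1-\pi_i)\,\mu_Q(X_i,0)\le c_{X_i}\quad\text{for all }i\le n. \tag{I}
$$

Condition (C) is the average constraint of Xin and Ma (2024) without its $o_P(1)$ slack, required wherever the trial might stop. Condition (I) is their constraint on the target allocation, imposed on the probabilities that are actually used.

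**Remark 2.1.** Some prior knowledge is necessary. Suppose we knew only that one of the two arms meets the cap. If one arm has mean $c_x$ and the other has a larger mean, both conditions require the first subject to receive the former. Exchanging the arms shows that neither guarantee would be possible for $\delta<1/2$.

The asymptotic results use two assumptions.

**Assumption 2.1.** The true law $P$ belongs to $\mathcal M$, and $\sigma(x,w)>0$ for all $x$ and $w$.

**Assumption 2.2.** The level $\delta=\delta_n$ satisfies $\delta_n\to0$ and $n^{-1}\log(1/\delta_n)\to r\in[0,\infty)$.

### 2.2. Allocation based on certification

For an allocation $\pi(\cdot)$, the bound of Hahn (1998) is

$$
v_\pi=\operatorname{Var}\{\tau(X_i)\}+\sum_{x}p(x)\left\{\frac{\sigma^2(x,1)}{\pi(x)}+\frac{\sigma^2(x,0)}{1-\pi(x)}\right\}.
$$

It decreases in $\pi(x)$ up to the Neyman allocation $e^*(x)=\sigma(x,1)/\{\sigma(x,0)+\sigma(x,1)\}$ and increases afterwards.

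We now fix a stratum and drop $x$, writing $F_w,\mu_w,\sigma_w,b,c$. If the arm means are $u=(u_0,u_1)\in[0,b]\times[0,1]$, then $\pi\in[0,1]$ satisfies $\pi u_1+(1-\pi)u_0\le c$ exactly when

$$
\pi\le\Pi(u):=\frac{c-u_0}{\max(u_1,c)-u_0}.
$$

The function $\Pi$ is Lipschitz, nonincreasing in each coordinate, and at least $\underline\pi=(c-b)/(1-b)$. Put $\rho^\circ=\Pi(\mu_0,\mu_1)$. The optimal allocation of Xin and Ma (2024) is $\min(e^*,\rho^\circ)$, and the corresponding value of $v_\pi$ is Armstrong's bound, which we denote by $v^\circ$. We call the cap *active* if $\rho^\circ<e^*$.

A guaranteed design must also respect all means that the data have not yet excluded. For a law $F$ on $[0,1]$ and $u\in[0,1)$, let

$$
\mathcal K(F,u)=\sup_{0\le\lambda<1}\int\log\frac{1-\lambda y}{1-\lambda u}\,dF(y)
=\inf\left\{\mathrm{KL}(F\|G):\int y\,dG(y)\ge u\right\}, \tag{1}
$$

where $G$ ranges over laws on $[0,1]$. The equality is the duality theorem of Honda and Takemura (2010). For arm sizes $a=(a_0,a_1)\in[0,\infty)^2$ and $r>0$, define

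$$
\mathcal R(a;r)=\Big\{u\in[0,b]\times[0,1):\ \sum_w a_w\mathcal K(F_w,u_w)\le r\Big\},
\qquad S(a;r)=\inf_{u\in\mathcal R(a;r)}\Pi(u). \tag{2}
$$

We call $S$ the *certified probability*. It is nondecreasing in $a_0$ and $a_1$ and nonincreasing in $r$. It is unchanged when $(a_0,a_1,r)$ is multiplied by a positive constant.

For the cumulative guarantee, define the pessimistic means

$$
\bar\mu_0(\eta)=\sup_{0\le u\le b}\{u-\eta\mathcal K(F_0,u)\},\qquad
\bar\mu_1(\eta)=\sup_{0\le u<1}\{u-\eta\mathcal K(F_1,u)\},
$$

and, for $r\ge0$, put

$$
\rho^{\rm C}(r)=\sup_{\eta\ge0}\ \frac{c-\bar\mu_0(\eta)-\eta r}{\max\{\bar\mu_1(\eta),c\}-\bar\mu_0(\eta)}. \tag{3}
$$

For the individual guarantee, put $\rho^{\rm I}(0)=\rho^\circ$. For $r>0$, put

$$
\rho^{\rm I}(r)=y_r(1),\qquad\text{where}\quad y_r'(t)=S\big(t-y_r(t),\,y_r(t);\,r\big),\quad y_r(0)=0. \tag{4}
$$

This equation has a unique solution by Lemma B.2. It describes a trial that always treats with the probability certified so far.

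Restoring $x$, we define, for $g\in\{\mathrm C,\mathrm I\}$,

$$
\pi^g(x)=\min\big\{e^*(x),\ \rho^g_x\big(r/p(x)\big)\big\},\qquad v^g(r)=v_{\pi^g}.
$$

## 3. The asymptotic efficiency bounds under guarantees

In this section, we show that $v^{\rm C}(r)$ and $v^{\rm I}(r)$ are lower bounds, and we compare them with $v^\circ$.

A *bounded-score submodel* $P_\theta$ has $p_\theta(x)=\{1+\theta\varphi(x)\}p(x)$ and $dF_{\theta,x,w}=(1+\theta\varphi_{x,w})\,dF_{x,w}$, with bounded mean-zero scores. The *least favorable submodel* for an allocation $\pi$ has scores

$$
\varphi(x)=\tau(x)-\tau,\qquad
\varphi_{x,1}(y)=\frac{y-\mu(x,1)}{\pi(x)},\qquad
\varphi_{x,0}(y)=-\frac{y-\mu(x,0)}{1-\pi(x)}. \tag{5}
$$

If $\mu(x,0)<b_x$ for all $x$, these submodels stay in $\mathcal M$ for small $|\theta|$. If $\mu(x,0)=b_x$ for some $x$, the risk below includes perturbations on both sides of that boundary.

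### 3.1. Optimal allocation with guarantees

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $g\in\{\mathrm C,\mathrm I\}$, and consider any sequence of designs with guarantee $(g)$ at level $\delta_n$. Then

$$
\frac{n(x,1)}{n(x)}\le\rho^g_x\big(r/p(x)\big)+o_P(1)\quad\text{for every }x. \tag{6}
$$

Moreover, in the least favorable submodel for $\pi^g$, every sequence of estimators $\tilde\tau_n$ and every subconvex loss $L$ satisfy

$$
\sup_A\liminf_{n\to\infty}\max_{h\in A}E_{h/\sqrt n}\,L\big(\sqrt n\{\tilde\tau_n-\tau(P_{h/\sqrt n})\}\big)\ \ge\ E_{T\sim\mathcal N(0,v^g(r))}L(T), \tag{7}
$$

where $A$ ranges over finite subsets of $\mathbb R$. If $\mu(x,1)\ge c_x$ for all $x$, the conclusions for $g=\mathrm C$ hold even when (C) is required only at $k=n$.

*Proof sketch.* The full proof is in Section A.1. Any behavior that is likely under $P$ has probability greater than $\delta_n$ under alternatives whose divergence from $P$, on the data used so far, is sufficiently below $\log(1/\delta_n)$. The design must therefore be safe under those alternatives at every stage. This limits the path of the allocation and gives (6). Armstrong's theorem, applied with (6) as the constraint, then gives (7). ∎

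### 3.2. Comparison with the bound without guarantees

For a stratum with an active cap, $\tau(x)>0$. Define

$$
\omega_x=\rho_x^\circ\sigma^2(x,1)+(1-\rho_x^\circ)\sigma^2(x,0)\,I\{\mu(x,0)<b_x\},
$$

$$
\Gamma=\sum_{x\text{ active}}\left\{\frac{\sigma^2(x,1)}{(\rho_x^\circ)^2}-\frac{\sigma^2(x,0)}{(1-\rho_x^\circ)^2}\right\}\frac{\sqrt{2p(x)\omega_x}}{\tau(x)}.
$$

Every term of this sum is positive.

**Theorem 3.2.** Under Assumption 2.1, the functions $v^{\rm C}$ and $v^{\rm I}$ are continuous and nondecreasing on $[0,\infty)$, equal $v^\circ$ at zero, and satisfy $v^{\rm C}\le v^{\rm I}$. As $r\downarrow0$,

$$
v^{\rm C}(r)=v^\circ+\Gamma\sqrt r+o(\sqrt r),\qquad
v^{\rm I}(r)=v^\circ+2\Gamma\sqrt r+o(\sqrt r).
$$

In particular, if some cap is active, both bounds exceed $v^\circ$ for every $r>0$.

*Proof sketch.* The full proof is in Section A.2. After a fraction $t$ of the trial, the certified probability falls short of $\rho^\circ$ by an amount proportional to $\sqrt{r/t}$. Under (C), later data also certify earlier exposure, so the loss is the shortfall at $t=1$. Under (I), each shortfall is permanent, and $\int_0^1t^{-1/2}dt=2$. ∎

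## 4. The asymptotically efficient estimation under guarantees

Section 4.1 defines two designs and proves their guarantees. Section 4.2 shows that they attain the bounds of Section 3.

### 4.1. CARA based on certification

Both designs run separately in each stratum and use neither $n$ nor future covariates. When a subject arrives, let $N_0$ and $N_1$ be the current arm sizes in that subject's stratum, and let $j=N_0+N_1$. Let $\hat F_w$ be the empirical law of the responses in arm $w$, chosen arbitrarily if $N_w=0$. Let $\hat e$ be the Neyman allocation for $(\hat F_0,\hat F_1)$, with $0/0=1/2$. Put $n_0=2+\lfloor\sqrt{\log(1/\delta)}\rfloor$.

(1) Compute $\hat S=S(N_0,N_1;\beta)$ from (2), with $\hat F_w$ in place of $F_w$ and

$$
\beta=\log\{|\mathcal X|(N_0+1)(N_1+1)/\delta\}.
$$

(2) During the start-up phase, in which $\min(N_0,N_1)<n_0$, set $q=1/2$. Afterwards, set $q=1$ if $N_1<\hat e j$, and $q=\hat e$ otherwise.

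(3) Treat the subject with probability

$$
\text{Rule C:}\quad \pi_i=q\,I\{N_1+1\le(j+1)\hat S\},\qquad\qquad
\text{Rule I:}\quad \pi_i=\min(q,\hat S).
$$

**Theorem 4.1.** For every $n$ and every $\delta\in(0,1)$, Rule C has the cumulative guarantee and Rule I has the individual guarantee at level $\delta$.

*Proof.* Fix a law in $\mathcal M$ and a stratum, and suppose first that $\mu_1<1$. With the product taken over the responses observed so far in arm $w$ of the stratum, define

$$
\ell_w(\vartheta)=\prod_i\Big(1-\vartheta+\vartheta\,\frac{1-Y_i}{1-\mu_w}\Big),\qquad 0\le\vartheta\le1.
$$

The substitution $\vartheta=\lambda(1-\mu_w)/(1-\lambda\mu_w)$ in (1) gives $\exp\{N_w\mathcal K(\hat F_w,\mu_w)\}\le\max_\vartheta\ell_w(\vartheta)$.

The polynomial $\ell_w$ is a nonnegative combination of the functions $\binom{N_w}{k}\vartheta^k(1-\vartheta)^{N_w-k}$. Each of these is at most one and has integral $1/(N_w+1)$. Hence $\max\ell_w\le(N_w+1)\int_0^1\ell_w$.

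Each new response updates at most one of $\int\ell_0$ and $\int\ell_1$ and preserves its conditional mean. Their product is therefore a nonnegative martingale starting at one. By Ville's inequality, it never exceeds $|\mathcal X|/\delta$, except on an event of probability at most $\delta/|\mathcal X|$. Off that event, $\sum_wN_w\mathcal K(\hat F_w,\mu_w)\le\beta$ at all times, so $\hat S\le\Pi(\mu_0,\mu_1)$ at all times.

If $\mu_1=1$, then $N_1\mathcal K(\hat F_1,u)=0$ for every $u<1$. The same conclusion follows by using $\ell_0$ alone and letting $u\uparrow1$.

A union bound over strata now proves (I) for Rule I. Under Rule C, the treated fraction immediately after any treatment assignment is at most $\hat S$, so the sum in (C) is nonpositive at those times. A control assignment only decreases that sum. ∎

**Remark 4.1.** The budget check in Rule C follows Wu et al. (2016), and the pessimistic restriction in Rule I follows Pacchiano et al. (2021). The confidence region is of the type used by Agrawal et al. (2021) and Jourdan et al. (2022), and its mixture bound is that of Cover and Ordentlich (1996). What is new is that these particular rules match Theorem 3.1 exactly.

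### 4.2. The asymptotic variance of stratified difference-in-means

Let $\hat\mu(x,w)$ be the mean response in arm $w$ of stratum $x$, or zero if there is no such response. The stratified difference-in-means estimator is

$$
\hat\tau=\sum_x\frac{n(x)}n\{\hat\mu(x,1)-\hat\mu(x,0)\}.
$$

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold, and use Rule $g\in\{\mathrm C,\mathrm I\}$ at level $\delta_n$. Then $n(x,1)/n(x)\to\pi^g(x)$ in probability for every $x$. For every bounded-score submodel and every $h\in\mathbb R$,

$$
\sqrt n\{\hat\tau-\tau(P_{h/\sqrt n})\}\xrightarrow{d}\mathcal N\big(0,v^g(r)\big)\quad\text{under }P_{h/\sqrt n}.
$$

Consequently $\hat\tau$ attains equality in (7) for every bounded subconvex loss.

*Proof sketch.* The full proof is in Section A.3. Until it reaches the Neyman proportion, each rule treats as fast as its guarantee allows. A comparison of limiting paths shows that the treated fraction tends to $\pi^g(x)$. A central limit theorem for randomly indexed sums then applies. ∎

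**Remark 4.2 (Many strata at a fixed level).** The allocations (3) and (4) also arise when $\delta\in(0,1)$ is fixed. Suppose one rule is run independently in $K$ strata of $m$ subjects each, with common $b$ and $c$. The overall guarantee holds exactly when the rule has level $\delta'=1-(1-\delta)^{1/K}$ in a single stratum, and $\log(1/\delta')=\log K+O(1)$. Let $K,m\to\infty$ with $m^{-1}\log K\to r$. Theorems 3.1 and 4.2, applied to one stratum, show that its best attainable allocation is $\min\{e^*,\rho^g(r)\}$. Here $r>0$ corresponds to $K$ of order $n/\log n$, where $n=Km$.

## 5. Numerical Study

We evaluate the bounds for one stratum with $\mu_0=b$, where they take a simple form. Let $\bar u(k)=\sup\{u<1:\mathcal K(F_1,u)\le k\}$. Since $\mathcal K(F_0,\cdot)=0$ on $[0,b]$, we have $S(a;r)=\Pi(b,\bar u(r/a_1))$. By Lemma B.3 and separation of variables in (4), $\rho^{\rm C}(r)$ and $\rho^{\rm I}(r)$ are the respective roots in $\rho$ of

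$$
\sup_{0<s\le\rho}s\{\bar u(r/s)-c\}=(1-\rho)(c-b),\qquad
\int_0^\rho\{\bar u(r/s)-c\}_+\,ds=(1-\rho)(c-b). \tag{8}
$$

Take binary responses with $\mu_0=b=0.2$, $\mu_1=0.5$ and $c=0.3$. Then $e^*=5/9$, $\rho^\circ=1/3$ and $\bar u(k)=(1+\sqrt{1-e^{-2k}})/2$. Table 1 gives the roots of (8) and the resulting bounds. These are limiting values, not simulation results.

**Table 1.** Optimal allocations and efficiency bounds.

| $r$ | $\rho^{\rm C}(r)$ | $\rho^{\rm I}(r)$ | $v^{\rm C}(r)$ | $v^{\rm I}(r)$ |
|---|---|---|---|---|
| 0 | 0.333 | 0.333 | 0.990 | 0.990 |
| 0.0001 | 0.320 | 0.308 | 1.017 | 1.044 |
| 0.001 | 0.293 | 0.262 | 1.079 | 1.171 |
| 0.01 | 0.224 | 0.180 | 1.321 | 1.587 |
| 0.05 | 0.155 | 0.135 | 1.801 | 2.032 |

The second and third rows show the factor of two in Theorem 3.2. Because the loss grows like $\sqrt r$, small exponents matter. At $r=0.01$, which is about $\log(1/0.05)/300$, the two guarantees raise the bound by 33% and 60%.

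Equation (8) also shows why certifying the final allocation is not enough. Suppose instead that the treatment is better than the control, $\mu_1<\mu_0=b$, and that $0<r<e^*\mathcal K(F_1,b)$. The cap is then inactive, and $S(1-e^*,e^*;r)=1$ for every $c>b$. A completed Neyman trial would thus certify that the treatment is safe for everyone. Yet $\bar u(r/s)\to1$ as $s\downarrow0$, so the first equation in (8) gives $\rho^{\rm C}(r)\to0$ as $c\downarrow b$. Both bounds then diverge, while $v^\circ$ stays fixed. The trial cannot afford the early exposure that would show the treatment to be safe.

## 6. Conclusion

We have determined the efficiency bound for CARA when caps on the stratum means must hold with a prescribed confidence. The setting has finitely many strata, bounded nondegenerate responses, and a control known to meet the cap with a margin. The stratified difference-in-means estimator remains efficient, provided the design increases exposure as the evidence permits. The guarantee has no first-order cost when $\delta\to0$ and $\log(1/\delta)=o(n)$. When $\log(1/\delta)$ is proportional to $n$, its cost is given by (3) or (4).

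Our lower bounds require $\delta_n\to0$ and do not describe a fixed number of strata at a fixed level. After its start-up phase, Rule C is deterministic while it is below the estimated Neyman proportion, so it does not protect against selection bias. We have not determined the bounds under a required amount of randomization, with delayed responses, or with continuous covariates.

## Appendix A. Proof of Main Results

We use two conventions.

*Response sequences.* For each $(x,w)$, let $Z_1(x,w),Z_2(x,w),\dots$ be i.i.d. with law $F_{x,w}$. These sequences are independent of each other and of the covariates and randomization variables. Give the $k$th subject assigned to $(x,w)$ the response $Z_k(x,w)$. Each response then has conditional law $F_{x,w}$ given the history, so the trial has its original distribution.

*Limit paths.* Fix a stratum $x$, and put $m=np(x)$ and $r_x=r/p(x)$. Let $\pi_{(j)}$ be the treatment probability of its $j$th subject. Let $T_j$ be the number treated among its first $j$ subjects, with $T_j=T_{n(x)}$ for $j>n(x)$. Define $z_n$ by linear interpolation of $z_n(j/m)=T_j/m$. We have $n(x)/m\to1$ almost surely, so $n(x,1)/n(x)=z_n(1)+o(1)$. Doob's inequality gives

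$$
\max_{j\le n(x)}\Big|T_j-\sum_{k\le j}\pi_{(k)}\Big|=O_P(\sqrt n).
$$

To bound $z_n(1)$ in probability, take any subsequence and pass to a further one along which all $o_P(1)$ terms in use vanish almost surely. Then fix a sample point. The $z_n$ are 1-Lipschitz, so they have uniform limit points on $[0,1]$, which we call *limit paths*. It suffices to bound $z(1)$ for every limit path $z$. For $s<t<1$, along the subsequence defining $z$,

$$
z(t)-z(s)=\lim\frac1m\sum_{sm<j\le tm}\pi_{(j)}. \tag{9}
$$

### A.1. Proof of Theorem 3.1

If $r=0$, apply the guarantee with $Q=P$. With probability tending to one, (C) gives $n(x,1)/n(x)\le\rho^\circ$, and (I) gives $\pi_{(j)}\le\rho^\circ$ for all $j$. By (9), either implies (6). Now let $r>0$.

*Cumulative guarantee.* We may assume $\rho^{\rm C}(r_x)<1$. Take $\rho^{\rm C}(r_x)<\rho<\rho'<1$. By Lemma B.3(a), there is $r'\in(0,r_x)$ with $\rho^{\rm C}(r')<\rho$. Lemma B.3(c) gives $s\in(0,\rho]$ and $u\in\mathcal R(1-\rho,s;r')$ such that

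$$
(1-\rho)(u_0-c)+s(u_1-c)>0. \tag{10}
$$

In particular, $u_0<c<u_1$. Let $Q$ be the alternative supplied by Lemma B.4.

Let $E_n$ be the event that the $\lceil sm\rceil$th treatment assignment in the stratum takes place when at most $(1-\rho)m$ controls have been assigned there. This event depends on the two response sequences of the stratum only through their first $\lfloor(1-\rho)m\rfloor$ and $\lfloor sm\rfloor$ entries. By (10), it violates (C) under $Q$. Hence $Q(E_n)\le\delta_n$, and Lemma B.4 gives $P(E_n)\to0$.

If $n(x,1)/n(x)>\rho'$ and $n(x)/m$ is close enough to one, then $n(x,1)\ge\rho m$ and $n(x,0)\le(1-\rho)m$, so $E_n$ occurs. This proves (6).

*Cumulative guarantee at $k=n$ only.* Suppose $\mu_1\ge c$, and keep $\rho'$ and $r'$. For each $\rho\in[\rho',1]$, Lemma B.3(c) gives (10) with $s=\rho$. Choose $\epsilon>0$ so small that $u\in\mathcal R(1-\rho+\epsilon,\rho+\epsilon;r'')$ for some $r''<r_x$, and that the event

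$$
|n(x,0)/m-(1-\rho)|<\epsilon,\qquad|n(x,1)/m-\rho|<\epsilon
$$

implies $\sum_wn(x,w)(u_w-c)>0$. By Lemma B.4, this event has $P$-probability tending to zero. Finitely many such open squares cover a neighborhood of the segment $\{(1-\rho,\rho):\rho'\le\rho\le1\}$. This again proves (6).

*Individual guarantee.* Fix $\epsilon>0$. By Lemma B.1, there are $r'\in(0,r_x)$ and $d\in(0,1)$ such that

$$
S(a';r')\le S(a;r_x)+\epsilon\quad\text{whenever }\|a-a'\|_\infty\le d.
$$

For each $a'$ in the finite grid $(d\mathbb Z)^2\cap[0,3]^2$, choose $u\in\mathcal R(a';r')$ with $\Pi(u)\le S(a';r')+\epsilon$. Consider the event that some subject of the stratum arrives when its arm sizes satisfy $N_w\le a'_wm$ for both $w$, and receives a treatment probability larger than $\Pi(u)$. This event uses only the first $\lfloor a'_wm\rfloor$ entries of each of the two sequences. It violates (I) under the alternative of Lemma B.4, so its $P$-probability tends to zero.

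Round $(N_0,N_1)/m$ up to the grid. With probability tending to one, every subject of the stratum then has

$$
\pi_{(j)}\le S(N_0/m,N_1/m;r_x)+2\epsilon.
$$

Since $\epsilon$ is arbitrary, the same holds with a uniform $o_P(1)$ in place of $2\epsilon$. By (9) and the continuity of $S$, every limit path satisfies $z'\le S(t-z,z;r_x)$ almost everywhere. Lemma B.2(b) gives $z(1)\le\rho^{\rm I}(r_x)$, which proves (6).

*The risk bound.* We use the following case of Theorem 5.1 and Corollary 5.1 of Armstrong (2022). Suppose that, for constants $\bar\rho_x\in(0,1]$,

$$
n^{-1}\sum_iW_iI\{X_i=x\}\le p(x)\bar\rho_x+o_P(1)\quad\text{for all }x.
$$

Let $\pi$ minimize $v_\pi$ subject to $\pi(x)\le\bar\rho_x$. Consider a submodel that is differentiable in quadratic mean, has scores (5), and satisfies $d\tau(P_\theta)/d\theta=v_\pi$ at $\theta=0$. Then (7) holds with variance $v_\pi$.

By (6), we may take $\bar\rho_x=\rho^g_x(r_x)$, for which the minimizer is $\pi^g$. Our submodel is differentiable in quadratic mean because its scores are bounded. Finally, $\tau(P_\theta)$ is a quadratic polynomial in $\theta$ with linear coefficient $v_{\pi^g}$. ∎

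### A.2. Proof of Theorem 3.2

Continuity, monotonicity and the values at zero follow from Lemmas B.2(c) and B.3(a).

*Ordering.* Suppose that $\rho:=\rho^{\rm I}(r)>\rho^{\rm C}(r)$ for some $r>0$. Let $M$ be the function in Lemma B.3, and take $s\in(0,\rho]$ with $M(1-\rho,s)>0$. Choose $t\le1$ with $y_r(t)=s$. Since $y_r'\le1$, we have $t-s\le1-\rho$. By (14), $M$ is nonincreasing in its first argument, so $M(t-s,s)>0$. It follows that $y_r(t)/t>S(t-s,s;r)=y_r'(t)$, contrary to Lemma B.2(c). Hence $\rho^{\rm I}\le\rho^{\rm C}$, and so $v^{\rm C}\le v^{\rm I}$.

*Expansion of $S$.* Consider a stratum with $\mu_1>c$, so that $0<\rho^\circ<1$. Put $u=\mu_w+d$ and $\nu=\lambda/(1-\lambda u)$ in (1). The objective becomes the concave function $\nu\mapsto E\log\{1-\nu(Y-u)\}$, where $Y\sim F_w$. For $\nu\le1/2$, it equals $\nu d-\nu^2(\sigma_w^2+d^2)/2+O(\nu^3)$. For small $d>0$ it is negative at $\nu=3d/\sigma_w^2$, so by concavity only smaller $\nu$ matter. Therefore

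$$
\mathcal K(F_w,\mu_w+d)=\frac{d^2}{2\sigma_w^2}\{1+o(1)\}\qquad(d\downarrow0).
$$

In (2) it suffices to consider $u_w=\mu_w+d_w$ with $d_w\ge0$, where $d_0=0$ if $\mu_0=b$. By (13), $d_w=O(\sqrt r)$ when $a_w$ is bounded away from zero. Also,

$$
\Pi(u)=\rho^\circ-\frac{(1-\rho^\circ)d_0+\rho^\circ d_1}{\tau(x)}+O(d_0^2+d_1^2).
$$

Maximize the linear term subject to $\sum_wa_wd_w^2/(2\sigma_w^2)\le r\{1+o(1)\}$, using the Cauchy–Schwarz inequality and its equality case. As $r\downarrow0$ and $a\to(1-\rho^\circ,\rho^\circ)$, this gives

$$
S(a;r)=\rho^\circ-\{B+o(1)\}\sqrt r,\qquad B=\sqrt{2\omega_x}/\tau(x). \tag{11}
$$

*Expansion of the bounds.* Since $\mu_1>c$, Lemma B.3 shows that $\rho-S(1-\rho,\rho;r)$ changes sign at $\rho^{\rm C}(r)$. By continuity it vanishes there. Thus (11) gives

$$
\rho^{\rm C}(r)=\rho^\circ-\{B+o(1)\}\sqrt r.
$$

By Lemma B.2, $y_1(t)/t\to\rho^\circ$ as $t\to\infty$. Homogeneity and (11) give $y_1'(t)=\rho^\circ-\{B+o(1)\}t^{-1/2}$. Integrating, and using $\rho^{\rm I}(r)=ry_1(1/r)$, we obtain

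$$
\rho^{\rm I}(r)=\rho^\circ-\{2B+o(1)\}\sqrt r.
$$

Replace $r$ by $r/p(x)$ and expand $v_\pi$. The active strata contribute $\Gamma\sqrt r$ and $2\Gamma\sqrt r$, respectively, up to $o(\sqrt r)$. A stratum with $\rho^\circ=e^*$ contributes $O(r)$, because the derivative of $v_\pi$ vanishes at $e^*$. A stratum with $\rho^\circ>e^*$ contributes nothing for small $r$. ∎

### A.3. Proof of Theorem 4.2

Fix a stratum, a number $r'>r_x$ and a limit path $z$. Put $f(t,y)=S(t-y,y;r')$.

*Start-up phase.* We have $n_0\to\infty$ and $n_0=o(n)$. Suppose that, along a further subsequence, this phase lasts for at least $tm$ subjects, where $0<t<1$. Then $\min\{z(t),t-z(t)\}=0$. Since $\pi_{(j)}\le1/2$ in this phase, (9) forces $z=0$ on $[0,t]$. But $\hat S\ge\underline\pi$, so under either rule $\pi_{(j)}\ge\min(1/2,\underline\pi)$ for $tm/2\le j\le tm$ and large $n$. This contradicts (9). The phase therefore lasts for $o(m)$ subjects.

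After it, both arms contain at least $n_0$ responses. The Glivenko–Cantelli theorem gives $\|\hat F_w-F_w\|_\infty\to0$ and $\hat e\to e^*$, uniformly over the remaining subjects. Also, $\beta/m\le r'$ for large $n$. By homogeneity and Lemma B.1(c), uniformly over these subjects,

$$
\hat S\ge S(N_0/m,N_1/m;r')-o(1). \tag{12}
$$

On any compact interval where $z(t)>e^*t$, eventually $q=\hat e$, so $z'\le e^*$ almost everywhere there. Since $z(0)=0$, it follows that $z(t)\le e^*t$ for all $t$. On any compact interval where $z(t)<e^*t$, eventually $q=1$.

*Rule I.* By (9) and (12), $z'\ge f(t,z)$ almost everywhere on $\{t:z(t)<e^*t\}$. Put

$$
\tilde y(t)=\min\{y_{r'}(t),e^*t\},\qquad t_0=\inf\{t>0:y_{r'}(t)\ge e^*t\}.
$$

We claim that $\tilde y'\le f(t,\tilde y)$ almost everywhere. For $t<t_0$ this holds with equality. For $t>t_0$, Lemma B.2(c) gives $\tilde y(t)=e^*t$. If $t_0>0$, the same lemma and the monotonicity of $S$ give

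$$
f(t,e^*t)\ge f(t_0,e^*t_0)=y'_{r'}(t_0)\ge e^*.
$$

If $t_0=0$, then $e^*\le y'_{r'}(0)=\underline\pi\le f$. This proves the claim. Wherever $\tilde y>z$ we have $z<e^*t$, so Lemma B.2(b) gives $z(1)\ge\tilde y(1)=\min\{e^*,\rho^{\rm I}(r')\}$.

*Rule C.* Suppose that $z(1)<\rho<\min\{e^*,\rho^{\rm C}(r')\}$. Let $t_1<1$ be the last time at which $t-z(t)=1-\rho$. On $(t_1,1)$ we have $t-z(t)>1-\rho$ and $z(t)<\rho$. Hence $z(t)/t<\rho<e^*$, and Lemma B.3(b) gives $z(t)/t<f(t,z(t))$. By (12), Rule C eventually treats every subject on each compact subinterval of $(t_1,1)$. Thus $t-z(t)$ is constant on $[t_1,1]$, a contradiction. Therefore $z(1)\ge\min\{e^*,\rho^{\rm C}(r')\}$.

For either rule, let $r'\downarrow r_x$ and use the continuity of $\rho^g$. Combining the result with $z(1)\le e^*$, Theorem 4.1 and (6) gives $n(x,1)/n(x)\to\pi^g(x)$ in $P$-probability.

*Limit distribution.* Let $P_n=P_{h/\sqrt n}$, with means $\mu_n(x,w)$ and effects $\tau_n(x)$ and $\tau_n$. The trial uses $n$ covariates and at most $n$ entries of each response sequence. The product laws of these variables under $P_n$ and $P$ are contiguous, so the allocation has the same limit under $P_n$. The decomposition used by Bugni et al. (2019) and Xin and Ma (2024) reads

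$$
\sqrt n(\hat\tau-\tau_n)=\sum_{x,w}(2w-1)\frac{n(x)}{n(x,w)}\frac1{\sqrt n}\sum_{k\le n(x,w)}\{Z_k(x,w)-\mu_n(x,w)\}+\frac1{\sqrt n}\sum_{i=1}^n\{\tau_n(X_i)-\tau_n\}.
$$

Write $\pi^g(x,1)=\pi^g(x)$ and $\pi^g(x,0)=1-\pi^g(x)$. By Kolmogorov's maximal inequality, replacing each upper limit $n(x,w)$ by $\lfloor np(x)\pi^g(x,w)\rfloor$ changes the normalized sum by $o_{P_n}(1)$. We may also replace $n(x)/n(x,w)$ by $1/\pi^g(x,w)$. What remains is $n^{-1/2}$ times a sum of independent, uniformly bounded, centered variables, and its variance tends to $v_{\pi^g}$. The Lindeberg theorem gives the normal limit.

A bounded subconvex loss on $\mathbb R$ has at most countably many discontinuities. Its risk therefore converges to the right side of (7) for every $h$. ∎

## Appendix B. Auxiliary Lemmas

We work in one stratum. By (1), $\mathcal K(F,\cdot)$ is convex and nondecreasing, and it vanishes up to the mean $\mu$ of $F$. Pinsker's inequality and (1) also give

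$$
2(u-\mu)_+^2\le\mathcal K(F,u)\le\log\frac1{1-u}. \tag{13}
$$

Let $D$ be the Lipschitz constant of $\Pi$ in the maximum norm. Lemma B.1 holds for arbitrary laws on $[0,1]$. The other lemmas use Assumption 2.1.

**Lemma B.1.** Let $r>0$.

(a) If $r'\ge r$, then $0\le S(a;r)-S(a;r')\le D(1-r/r')$.

(b) If $\|a-a'\|_\infty\le d<1$, then $|S(a;r)-S(a';r)|\le D\{d+2r^{-1}d\log(1/d)\}$.

(c) If each distribution function $F_w$ is replaced by one within uniform distance $d\le1$, then $S(a;r)$ changes by at most $3D\sqrt d$.

*Proof.* (a) If $u\in\mathcal R(a;r')$, convexity and $\mathcal K(F_w,0)=0$ give $(r/r')u\in\mathcal R(a;r)$.

(b) If $u\in\mathcal R(a;r)$, then (13) gives $(1-d)u\in\mathcal R(a';r+2d\log(1/d))$. Apply (a), and then exchange $a$ and $a'$.

(c) For $\alpha>1$, put $H_F(\alpha)=\exp\int\log(\alpha-y)\,dF(y)$. This is increasing in $\alpha$ and at most $\alpha$. Taking $\lambda=1/\alpha$ in (1) shows that, for $k\ge0$,

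$$
\mathcal K(F,u)\le k\iff u\le\alpha-e^{-k}H_F(\alpha)\ \text{ for all }\alpha>1.
$$

If $\|F-F'\|_\infty\le d$, integration by parts gives $|H_F(\alpha)-H_{F'}(\alpha)|\le d\alpha/(\alpha-1)$. Therefore

$$
H_{F'}(\alpha)\le H_{F'}(\alpha+\sqrt d)\le H_F(\alpha+\sqrt d)+2\sqrt d.
$$

The equivalence above now yields $\mathcal K(F',(u-3\sqrt d)_+)\le\mathcal K(F,u)$. Every point of either region is thus within $3\sqrt d$ of the other region. ∎

**Lemma B.2.** Let $r>0$ and $f(t,y)=S(t-y,y;r)$.

(a) Equation (4) has a unique solution on $[0,\infty)$, and $y_r(t)=ry_1(t/r)$.

(b) Let $z_1,z_2$ be Lipschitz on $[0,T]$, with $0\le z_k(t)\le t$. Suppose that $z_1'\le f(t,z_1)$ and $z_2'\ge f(t,z_2)$ almost everywhere on $\{z_1>z_2\}$. Then $z_1\le z_2$.

(c) The function $\rho^{\rm I}$ is continuous and nonincreasing on $[0,\infty)$. The ratio $y_r(t)/t$ is nondecreasing in $t$, and so $y_r'(t)\ge y_r(t)/t$.

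*Proof.* We begin with (b), which is Osgood's argument. Put $d=(z_1-z_2)_+$, so that $d(0)=0$. By Lemma B.1(b), there is a constant $C$ with $d'\le Cd\log(1/d)$ almost everywhere on $\{0<d<1/e\}$. On this set, $\log\log(1/d)$ has derivative at least $-C$. It cannot descend from $+\infty$ in finite time, so $d=0$ throughout.

For (a), extend $f$ continuously by $f(t,y)=S((t-y)_+,y_+;r)$. Its values lie in $[\underline\pi,1]$, so Peano's theorem gives a global solution with $\underline\pi t\le y_r(t)\le t$. Uniqueness follows from (b), and the scaling identity follows from the homogeneity of $S$.

For (c), monotonicity on $(0,\infty)$ follows from (b), and continuity there follows from $\rho^{\rm I}(r)=ry_1(1/r)$. Since $y_r(t)/t=\rho^{\rm I}(r/t)$, this ratio is nondecreasing in $t$.

It remains to consider $r=0$. We have $S\le\rho^\circ$, because $(\mu_0,\mu_1)$ belongs to every region. Hence $y_1(t)/t$ increases to some $\rho\in[\underline\pi,\rho^\circ]$. Suppose $\rho<\rho^\circ$. Then $0<\rho<1$, and (13) gives

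$$
y_1'(t)=S\big(1-y_1(t)/t,\ y_1(t)/t;\ 1/t\big)\to\rho^\circ.
$$

This forces $y_1(t)/t\to\rho^\circ$, a contradiction. So $\rho^{\rm I}(r)\to\rho^\circ$ as $r\downarrow0$. ∎

**Lemma B.3.** For $r>0$, let $M(a)=\sup_{u\in\mathcal R(a;r)}\sum_wa_w(u_w-c)$.

(a) The function $\rho^{\rm C}$ is continuous and nonincreasing on $[0,\infty)$, with $\rho^{\rm C}\ge\underline\pi$ and $\rho^{\rm C}(0)=\rho^\circ$.

(b) If $0<\rho<\rho^{\rm C}(r)$, $a_0\ge1-\rho$ and $a_1\le\rho$, then $M(a)<0$ and $a_1/(a_0+a_1)<S(a;r)$.

(c) If $\rho^{\rm C}(r)<\rho\le1$, then $M(1-\rho,s)>0$ for some $s\in(0,\rho]$. If $\mu_1\ge c$, one may take $s=\rho$.

*Proof.* (a) By (3), $\rho^{\rm C}$ is a bounded supremum of nonincreasing affine functions of $r$. It is therefore convex and lower semicontinuous on $[0,\infty)$, and hence continuous. Taking $\eta=0$ gives $\rho^{\rm C}\ge\underline\pi$. By (13), $\bar\mu_w(\eta)\downarrow\mu_w$ as $\eta\to\infty$, so $\rho^{\rm C}(0)=\rho^\circ$.

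For the other parts, note that $u=0$ satisfies the constraint in (2) strictly. Lagrange duality gives

$$
M(a)=\inf_{\eta\ge0}\Big[\eta r+\sum_wa_w\{\bar\mu_w(\eta)-c\}\Big]. \tag{14}
$$

With $a=(1-\rho,s)$, the bracket is affine in $s$, and it is convex and lower semicontinuous in $\eta$. Sion's minimax theorem gives $\max_{0\le s\le\rho}M(1-\rho,s)=\inf_{\eta\ge0}J(\eta)$, where

$$
\begin{aligned}
J(\eta)&=\eta r+(1-\rho)\{\bar\mu_0(\eta)-c\}+\rho\{\bar\mu_1(\eta)-c\}_+\\
&=\rho\big[\max\{\bar\mu_1(\eta),c\}-\bar\mu_0(\eta)\big]-\{c-\bar\mu_0(\eta)-\eta r\}.
\end{aligned}
$$

(b) By (3), $J(\eta)<0$ for some $\eta$. Since $\bar\mu_0(\eta)\le b<c$, (14) gives $M(a)\le J(\eta)<0$. Put $\pi=a_1/(a_0+a_1)<1$. There is then $\epsilon\in(0,1-\pi)$ such that $\pi u_1+(1-\pi)u_0\le c-\epsilon$ throughout $\mathcal R(a;r)$. Hence $S(a;r)\ge\pi+\epsilon$.

(c) By (3), $J(\eta)\ge\{\rho-\rho^{\rm C}(r)\}(c-b)>0$ for every $\eta$. The maximizing $s$ is positive because $M(1-\rho,0)\le0$. If $\mu_1\ge c$, then $\bar\mu_1(\eta)\ge c$ for all $\eta$, so (14) is nondecreasing in $a_1$. ∎

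The last lemma is the change-of-measure argument of Lai and Robbins (1985).

**Lemma B.4.** Suppose Assumption 2.2 holds, and let $0<r'<r_x$ and $u\in\mathcal R(a;r')$. There is $Q\in\mathcal M$ with $\mu_Q(x,w)\ge u_w$ for both $w$ that has the following property. Let $E_n$ be events that depend on the response sequence of each $(x,w)$, $w=0,1$, only through its first $\lfloor a_wm\rfloor$ entries. If $Q(E_n)\le\delta_n$, then $P(E_n)\to0$.

*Proof.* Fix $r''\in(r',r_x)$. If $u_w\le\mu_w$, take $G_w=F_w$. Otherwise, use (1) to choose a law with mean at least $u_w$ whose divergence from $F_w$ is arbitrarily close to $\mathcal K(F_w,u_w)$. Mix it with $F_w$ to obtain a law $G_w$ with mean exactly $u_w$. By convexity, mixing does not increase the divergence. We can therefore arrange that

$$
\sum_wa_w\mathrm{KL}(F_w\|G_w)<r''.
$$

Let $Q$ have the covariate law of $P$, the response laws $G_0,G_1$ in stratum $x$, and the response laws of $P$ elsewhere. Then $Q\in\mathcal M$, since $\max(u_0,\mu_0)\le b$. Put

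$$
\Lambda_n=\sum_w\sum_{k\le a_wm}\log\frac{dF_w}{dG_w}\big(Z_k(x,w)\big).
$$

The law of large numbers gives $P(\Lambda_n>mr'')\to0$. Hence

$$
P(E_n)\le e^{mr''}Q(E_n)+o(1)\le\exp\big[n\{p(x)r''-r+o(1)\}\big]+o(1)\to0. \qquad∎
$$
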